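# An Accuracy Threshold for the Residual of the Stochastic Proximal Linear Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider averages of $m$ losses, each the maximum of zero and finitely many functions with $L$-Lipschitz gradients. Hazan, Sabach and Voldman stated that their Stochastic Proximal Linear Method (SPLM), with a constant step size, brings the average of the $m$ proximal linear residuals below $\varepsilon$ in $O(m^2/\varepsilon^2)$ iterations. This statement is incorrect. We determine, up to an absolute constant, the accuracy down to which another algorithm can deliver such a guarantee.

Suppose that the gradients are bounded by $G$ and the step size is $1/\beta\le 1/L$. For $\varepsilon\ge 2LG/\beta$, a deterministic method succeeds with $O(m+m\beta\Delta/\varepsilon^2)$ first-order queries, where $\Delta$ is the initial loss. For $\varepsilon$ below a small constant multiple of $LG/\beta$, every randomized algorithm needs $(LG/(\beta\varepsilon))^{\Omega(p)}$ queries in dimension $p\ge5$. This holds already for two binary hinge losses of non-convex functions whose residual is guaranteed to have a zero. For binary hinge losses of convex functions the residual is monotone. For multi-class losses of convex quadratics, reducing it to inverse-polynomial size is PPAD-hard.

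**2010 Mathematics Subject Classification:** Primary 90C60; Secondary 90C26, 65K05, 68Q17.

**Keywords:** Non-convex non-smooth minimization, proximal linear method, oracle complexity, lower bounds, fixed points.

## 1 Introduction

Training a smooth model with the hinge loss leads to an average of maxima of smooth functions. A natural way to use this structure is to sample one loss, linearize the functions inside its maximum, and take a proximal step. This is the Stochastic Proximal Linear Method (SPLM) studied by Hazan, Sabach and Voldman [11].

Their analysis measures progress by the average of the $m$ individual proximal linear residuals. For the step size $1/\beta$ we denote this vector by $U_\beta(w)$, so that $-U_\beta(w)/\beta$ is the expected step of SPLM at $w$. For $\beta=mL/\gamma$ with $0<\gamma<2$, they state that $\|U_\beta\|\le\varepsilon$ is reached, in expectation, within $O(m^2/\varepsilon^2)$ iterations. Their proof has a sign error, and the statement fails in one dimension (Example 2.1). The failure in that example is caused by sampling noise, so one might expect variance reduction, full batches or adaptive metrics to restore the guarantee.

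We show that no algorithm can restore it, and we locate the accuracy at which it breaks down. Let $\beta\ge L$, and let $G$ bound the gradients.

- For $\varepsilon\ge2LG/\beta$, averaging and damping the $m$ steps gives a dimension-free rate. For the step size of [11], it uses $O(m^2/\varepsilon^2)$ queries (Theorem 3.1).
- For $\varepsilon\le\kappa LG/\beta$, where $\kappa>0$ is an absolute constant, every randomized algorithm needs a number of queries exponential in the dimension (Theorem 3.2). This holds for every $m\ge2$ with binary hinge losses of non-convex functions. It holds even if the algorithm may measure the residual in any metric between $LI$ and $\beta I$.
- For convex functions inside the maxima, binary hinge losses have a monotone residual, whose zeros can be approximated at a dimension-free rate (Theorem 4.1). The problem becomes PPAD-hard with three labels and many losses, or with two losses and many labels (Theorem 4.2).

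For $m=1$, the classical $O(1/\varepsilon^2)$ rate holds at every accuracy. In the non-convex case, a second loss therefore changes the complexity from dimension-free to exponential.

### 1.1 Related work

The deterministic proximal linear method was analyzed by Bolte and Pauwels [3] and Pauwels [17], whose value function we use for our upper bound, and by Drusvyatskiy and Paquette [9]. For the stochastic method with small or vanishing step sizes, Duchi and Ruan [10] proved asymptotic stationarity. Davis and Drusvyatskiy [8] proved an $O(1/\varepsilon^4)$ rate for the gradient of the Moreau envelope. Li and Pan [15] recently gave a matching deterministic lower bound for general weakly convex functions. These polynomial bounds concern stationarity of the objective, which differs from smallness of $U_\beta$ at a given step size.

The zeros of $U_\beta$ also arise outside [11]. They are the fixed points of full-batch iterate averaging, a parallelization scheme considered in [5]. For binary hinge losses, $U_\beta$ is the mean field of the capped stochastic Polyak step [16]. Charles and Rush [6] showed that averages of local updates in federated learning need not form a gradient field and can produce cycles. Such examples defeat a particular iteration. We know of no earlier lower bound for $U_\beta$ that applies to all algorithms.

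Exponential lower bounds for general fixed point problems go back to Hirsch, Papadimitriou and Vavasis [12]. They were extended to randomized algorithms by Babichenko [1] and to the Euclidean norm by Rubinstein [18]. A recent analogue for min-max problems appears in [2]. We borrow the idea of a long hidden path from [12]. From [18] we borrow its encoding by well-separated points in blocks that move one at a time.

Those constructions are free to choose an arbitrary vector field, whereas our instance has a residual of the restricted form $\frac12(\theta\nabla c_1+\nabla c_2)$ with a single scalar weight $\theta$. Our main new step is to hide the path in a field that is a gradient in all coordinates but one. For this we use the classical cubic model for the birth and death of critical points (see [4]).

### 1.2 Setting and oracle model

We study the objective
$$g(w)=\frac1m\sum_{i=1}^m g_i(w),\qquad g_i(w)=\max_{y\in Y}g_{i,y}(w),\qquad w\in\mathbb R^p,$$
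where $Y$ is a finite set of labels. We call the functions $g_{i,y}$ *pieces*. As in [11], every piece has an $L$-Lipschitz gradient, and one piece of each $g_i$ is identically zero. If $|Y|=2$, then $g_i=\max\{0,c_i\}$ is a *binary hinge loss*.

For a positive definite matrix $M$, write $\|v\|_M^2=\langle v,Mv\rangle$ and define
$$T_i^M(w)=\operatorname*{argmin}_{v}\Big\{\max_{y\in Y}\big[g_{i,y}(w)+\langle\nabla g_{i,y}(w),v-w\rangle\big]+\tfrac12\|v-w\|_M^2\Big\}.\tag{1.1}$$
SPLM sets $w^{k+1}=T_i^M(w^k)$ for a uniformly random index $i$. The *residual* is
$$U_M(w)=\frac1m\sum_{i=1}^m u_i^M(w),\qquad u_i^M(w)=M\big(w-T_i^M(w)\big),$$
and we abbreviate $U_{\beta I}$ to $U_\beta$.

This is the vector in [11, Theorem 3.1], with the meaning given to it by equations (3.13) and (3.15) there. That theorem uses the norm $\|M^{-1}U_M\|$, which equals $\|U_\beta\|/\beta$ when $M=\beta I$. Its choice $\beta=mL/\gamma$ satisfies $\beta\ge L$ whenever $m\ge2$.

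A *query* $(i,w)$ returns the values and gradients at $w$ of all pieces of $g_i$. Algorithms may be randomized, and computation between queries is free.

## 2 Background

Problem (1.1) is strongly convex. Its optimality condition says that $u_i^M(w)$ is the unique vector $u$ for which some probability vector $\pi$ on $Y$ satisfies
$$u=\sum_y\pi_y\nabla g_{i,y}(w),\qquad \operatorname{supp}\pi\subseteq\operatorname*{argmax}_y\big\{g_{i,y}(w)-\langle\nabla g_{i,y}(w),M^{-1}u\rangle\big\}.\tag{2.1}$$
Let $\operatorname{clip}$ denote projection onto $[0,1]$. For a binary hinge loss $\max\{0,c\}$, condition (2.1) gives
$$u=\theta\nabla c(w),\qquad \theta=\operatorname{clip}\left(\frac{c(w)}{\|\nabla c(w)\|_{M^{-1}}^2}\right),\tag{2.2}$$
with $u=0$ if $\nabla c(w)=0$.

The solution of (1.1) is unique and locally bounded, so $U_M$ is continuous. By Brouwer's theorem, $U_M$ has a zero in the ball of radius $R$ whenever
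$$\langle U_M(w),w\rangle>0\qquad\text{for all }\|w\|\ge R.\tag{2.3}$$
All our hard instances satisfy this condition.

If $m=1$ and $\beta\ge L$, the descent lemma and strong convexity give
$$g(T_1^{\beta I}(w))\le g(w)-\frac{\|U_\beta(w)\|^2}{2\beta}$$
(cf. [17]). This yields the classical rate. With two losses, SPLM has no such property.

**Example 2.1.** Fix any $\beta>0$. Let $p=1$, $M=\beta$, $w^0=0$, and
$$g_1(w)=\max\{0,2w\},\qquad g_2(w)=\max\{0,1/\beta-w\}.$$
By (2.2), $T_1$ sends both $0$ and $1/\beta$ to $0$, and $T_2$ sends both to $1/\beta$. Hence $w^1,w^2,\dots$ are independent and uniform on $\{0,1/\beta\}$. We have $|U_\beta(w^k)|=1/2$ for every $k$. Almost surely, $g(w^k)$ takes each of the values $1/(2\beta)$ and $1/\beta$ infinitely often.

This contradicts Proposition 3.2 and Theorem 3.1 of [11]. The error occurs in inequality (3.15) there, where a minus sign is moved outside a maximum.

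## 3 Algorithm and Complexity Analysis

Our upper bound is attained by a damped form of iterate averaging.

> **Damped Averaged Prox-Linear Method**
>
> 1. Input: $w^0\in\mathbb R^p$, $\beta\ge L$ and $\varepsilon>0$.
> 2. For $k=0,1,\dots$, compute $U_\beta(w^k)$ with $m$ queries. Stop if its norm is at most $\varepsilon$. Otherwise set
> $$w^{k+1}=w^k-\frac{1}{4\beta}U_\beta(w^k).$$

### 3.1 Mathematical Toolbox

Let $V_i(w)$ be the optimal value of (1.1) for $M=\beta I$, and let $V=\frac1m\sum_iV_i$. The zero pieces give $V\ge0$, and the choice $v=w$ gives $V\le g$. Our first lemma shows that $U_\beta$ acts as a gradient of $V$, up to an error of size $LG/\beta$.

**Lemma 3.1.** *Suppose that $\beta\ge L$ and that all pieces have gradients bounded by $G$. Then, for all $w,h\in\mathbb R^p$,*
$$V(w+h)\le V(w)+\langle U_\beta(w),h\rangle+\frac{LG}{\beta}\|h\|+\beta\|h\|^2.$$

*Proof.* Fix $i$ and put $d=-u_i^{\beta I}(w)/\beta$. By (2.1), $\|d\|\le G/\beta$. Use $w+d$ as a candidate in the problem defining $V_i(w+h)$. Lipschitz continuity of the gradient gives, for every $y$,
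$$g_{i,y}(w+h)+\langle\nabla g_{i,y}(w+h),d-h\rangle\le g_{i,y}(w)+\langle\nabla g_{i,y}(w),d\rangle+L\|h\|\|d\|+\tfrac L2\|h\|^2.$$
Maximize over $y$ and add the identity
$$\tfrac\beta2\|d-h\|^2=\tfrac\beta2\|d\|^2+\langle u_i^{\beta I}(w),h\rangle+\tfrac\beta2\|h\|^2.$$
Averaging over $i$ proves the claim. □

The next lemma needs no bound on the gradients.

**Lemma 3.2.** *For binary hinge losses and $\beta\ge L$, the map $U_\beta$ is $2\beta$-Lipschitz. If the pieces are convex, it is also monotone.*

*Proof.* It suffices to treat the map $u$ in (2.2). It is locally Lipschitz on the open set $O=\{\nabla c\ne0\}$. Write $e=\nabla c/\|\nabla c\|$. At almost every point of $O$, the Hessian $H$ of $c$ exists, and the Jacobian of $u$ equals $0$, $H$, or
$$J=\beta ee^T+\theta(I-2ee^T)H.$$
Since $I-2ee^T$ is orthogonal, all three matrices have norm at most $2\beta$. If $H\succeq0$ and $h=\tau e+h'$ with $h'\perp e$, then
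$$\langle h,Jh\rangle=\big(\beta-\theta\langle e,He\rangle\big)\tau^2+\theta\langle h',Hh'\rangle\ge0.$$
Both claims therefore hold on every ball in $O$, and hence along every segment in $O$. The map $u$ is continuous and vanishes outside $O$. A general segment is handled by cutting it at its first and last points outside $O$. □

We now prepare the lower bound. Let $\mathcal N$ be a set of $N\ge2$ points containing $0$. A *path* is an ordering of all of $\mathcal N$ that starts at $0$. Denote its last point by $v^*$. Let $S(v)$ and $P(v)$ be the successor and predecessor of $v$, with $S(v^*)=v^*$ and $P(0)=0$. A *look-up* at $v$ returns $P(v)$ and $S(v)$. The following fact is standard.

**Lemma 3.3.** *If the path is uniformly random, an algorithm making at most $N/8$ look-ups looks up $v^*$ with probability at most $1/6$.*

*Proof.* Fix the randomness of the algorithm. Suppose that its first $j\le N/8-1$ look-ups missed $v^*$. They revealed at most $2j$ edges, which divide $\mathcal N$ into at least $N-2j$ directed segments. The paths consistent with the answers are exactly the orderings of these segments that begin with the segment of $0$. The next look-up therefore hits $v^*$ with probability at most $1/(N-2j-1)\le4/(3N)$. Summing over $j$ gives the result. □

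Let $D\ge10$. From now on, $\mathcal N$ is a maximal subset of $\{v\in\mathbb R^n:\|v\|\le D\}$ that contains $0$ and has mutual distances at least $4$. Comparing volumes gives $N\ge(D/4)^n$. We use the coordinates
$$z=(\xi,\lambda),\qquad \xi=(x,s),\qquad x=(x^1,x^2)\in\mathbb R^n\times\mathbb R^n,\qquad s,\lambda\in\mathbb R.$$

We will construct a function $\Phi$ whose critical points in $\xi$ include a curve following the path. The curve winds once around the circle $s^2+\lambda^2=4$ for each edge. A second function $A$ equals $1$ in a tube around the curve, until the tube fades out at $v^*$.

**Proposition 3.1.** *There is an absolute constant $C$ such that every path determines $C^1$ functions $\Phi:\mathbb R^{2n+2}\to\mathbb R$ and $A:\mathbb R^{2n+2}\to[0,1]$ with the following properties.*

*(i) On $\{\|z\|\le5D\}$, both functions, their gradients, and the Lipschitz constants of their gradients are bounded by $CD^4$.*

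*(ii) $A=1$ for $\lambda\le-4$, and $A=0$ for $\lambda\ge3$.*

*(iii) If $\|\xi\|\ge2D$, then $\langle\nabla_\xi\Phi(z),\xi\rangle\ge\|\xi\|/2$.*

*(iv) If $0<A(z)<1$ and $\|x^1-v^*\|\ge1$, then $\|\nabla_\xi\Phi(z)\|\ge1/(CD)$.*

*(v) Two look-ups determine $\Phi$ and $A$ in a neighborhood of any given point.*

*Proof.* **Construction.** Fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\sigma(s)=\eta((s+3)/2)$, so that $\sigma=1$ for $s\le-1$ and $\sigma=0$ for $s\ge1$. With $s_+=\max\{s,0\}$, define
$$\Psi(\xi)=\tfrac12\|x\|^2+\tfrac13s_+^3-4s,\qquad q=s^2+\lambda^2-4.$$
For $v\in\mathcal N$, define the curves
$$\Gamma_v^+(s)=\big(v,\ v+\sigma(s)(S(v)-v)\big),\qquad \Gamma_v^-(s)=\big(v+\sigma(s)(P(v)-v),\ v\big),$$
and the functions
$$\Phi_v^\pm=\tfrac12\|x-\Gamma_v^\pm(s)\|^2+\tfrac13s^3+(\lambda^2-4)s,\qquad E_v^\pm=\|x-\Gamma_v^\pm(s)\|^2+q^2,\qquad \omega_v^\pm=1.$$
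We make the following exceptions at the two ends of the path:
$$\Phi_0^-=\Psi,\qquad E_0^-=\|\nabla\Psi\|^2=\|x\|^2+(s_+^2-4)^2,\qquad \omega_{v^*}^+=1-\sigma(s).$$
Using the sign $+$ for $\lambda\ge0$ and the sign $-$ for $\lambda\le0$, set
$$\Phi=\Psi+\sum_v\omega_v^\pm\,\eta(E_v^\pm)(\Phi_v^\pm-\Psi),\qquad A_0=\sum_v\omega_v^\pm\,\eta(2E_v^\pm),$$
$$A=A_0+(1-A_0)\,\eta(\lambda+5).$$

**Gluing at $\lambda=0$.** Three open sets cover this hyperplane.

- On $\{s^2+\lambda^2<5/2\}$, every $E_v^\pm$ exceeds $2$, so all terms of the sums vanish.
- On $\{s>1\}$, we have $\Gamma_v^+=\Gamma_v^-=(v,v)$ and all weights equal $1$. The terms $(v,+)$ and $(v,-)$ have the same formula when $v\ne0$. For $v=0$, they combine into the formula for $(0,+)$ with $\lambda_+^2$ in place of $\lambda^2$.
- On $\{s<-1\}$, the terms $(v^*,+)$ and $(0,-)$ vanish. The others match in pairs, because $\Gamma_v^+=(v,S(v))=\Gamma_{S(v)}^-$ for $v\ne v^*$.

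Hence $\Phi$ and $A$ are well defined and have locally Lipschitz gradients.

**Supports.** A nonzero term $(v,+)$ requires $\|x^1-v\|<\sqrt2$, and a nonzero term $(v,-)$ requires $\|x^2-v\|<\sqrt2$. Thus at most one $v$ contributes at any point, and $A_0,A\in[0,1]$. At most one point of $\mathcal N$ lies at distance less than $2$ from $x^1$, and likewise for $x^2$. Looking up these points proves (v).

A nonzero term also requires $\|x\|\le\sqrt2(D+1)$ and $|s|<3$. Unless it is the term $(0,-)$, it requires $|\lambda|<3$ as well. This proves (ii). It also shows that $\Phi=\Psi$ near every point with $\|\xi\|\ge2D$. At such a point,
$$\langle\nabla\Psi,\xi\rangle=\|x\|^2+s_+^3-4s\ge\big(\|x\|-\tfrac14\big)+\big(|s|-5\big)\ge\|\xi\|/2,$$
which is (iii).

**Bounds.** The first two derivatives of each curve are $O(D)$. On $\{E_v^\pm\le2\}$, the gradients of $E_v^\pm$ and $\Phi_v^\pm-\Psi$ are therefore $O(D)$, while their values and Hessians are $O(D^2)$. On $\{\|z\|\le5D\}$, the function $\Psi$ and its first two derivatives are $O(D^3)$. These bounds use Euclidean and operator norms and do not depend on $n$. The product rule gives (i).

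**Proof of (iv).** Suppose first that $\lambda\le-3$. Only the term $(0,-)$ can contribute, so $\Phi=\Psi$. Since $A<1$, we have $A_0<1$, and hence $\|\nabla\Psi\|^2=E_0^->1/2$.

Suppose next that $\lambda>-3$. Then $A=A_0>0$, so the contributing term has $E_v^\pm<1$. It is not $(v^*,+)$, because $\|x^1-v^*\|\ge1$. Its weight is thus identically $1$, and $A<1$ forces $E_v^\pm>1/2$. For this $\lambda$ and all nearby $\xi$, we have $\Phi=\Phi_v^\pm$. If the term is $(0,-)$, we conclude as before. Otherwise, writing $\Gamma=\Gamma_v^\pm(s)$,
$$\nabla_x\Phi=x-\Gamma,\qquad \partial_s\Phi=q-\langle x-\Gamma,\Gamma'\rangle.$$
It follows that
$$1/\sqrt2<\sqrt{E_v^\pm}\le(1+\|\Gamma'\|)\,\|\nabla_\xi\Phi\|.$$
Since $\|\Gamma'\|=O(D)$, this proves (iv). □

### 3.2 Complexity of the Residual

We now turn $\Phi$ and $A$ into two hinge losses. Add one coordinate $t$ and write $w=(z,t)\in\mathbb R^{2n+3}$. To obtain dimension $2n+4$, append to $x$ a coordinate in which all the curves vanish. Nothing else changes.

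Fix $\beta\ge1$ and set
$$\delta=D^{-10},\qquad a_0=\frac1{4\sqrt\beta},\qquad \mu_*=\frac{\delta^2}{8\beta},$$
$$a(z)=\delta\big(a_0+(1-a_0)A(z)^2\big),\qquad r(z)=\tfrac12+\delta\lambda-\delta^2\Phi(z).$$
With $\psi(\tau)=\int_0^\tau\operatorname{clip}(\tau')\,d\tau'$, define a confining term and a cutoff by
$$\Omega(w)=\psi(\|\xi\|-2D)+\psi(|\lambda|-2D)+\psi(|t|-1),\qquad \zeta(w)=\eta\Big(\frac{\|w\|^2}{9D^2}\Big).$$
The two losses are $g_i=\max\{0,c_i\}$, where
$$c_1=\zeta\,a\,t,\qquad c_2=5+\Omega+\zeta\cdot(\delta\mu_*\lambda-r\,a\,t).\tag{3.1}$$

At a critical point of $g$, the first loss sits exactly on its kink $t=0$, and the hidden functions drop out. At a zero of the residual it sits slightly above the kink, and they reappear.

**Proposition 3.2.** *There is an absolute constant $D_0$ such that the following hold for all $D\ge D_0$, $\beta\ge1$ and $I\preceq M\preceq\beta I$.*

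*(i) The gradients of $c_1,c_2$ are bounded by $2$ and are $2$-Lipschitz. Moreover, $g(0)\le5$, and (2.3) holds with $R=6D$.*

*(ii) If $\|U_M(w)\|\le\varepsilon_0:=D^{-42}/\beta$, then $\|x^1-v^*\|<1$.*

*(iii) Every critical point of $g$ is a global minimizer, and the set of minimizers does not depend on the path.*

*Proof.* We take $D_0$ large enough for each estimate below. Its choice is independent of $n$ and $\beta$.

(i) We have $\|\nabla a\|^2\le4\delta a\|\nabla A\|^2$. By Proposition 3.1(i), on $\{\|z\|\le5D\}$,
$$0<a\le1,\qquad \|\nabla a\|^2\le a/16,\qquad 0.4\le r\le0.6,\qquad \delta\|\nabla\Phi\|\le1/4.\tag{3.2}$$
On this set, $a$ and its first two derivatives are $O(D^{-2})$, and the first two derivatives of $r$ are $O(D^{-10})$. Here second derivatives are understood almost everywhere. The cutoff $\zeta$ is supported in $\{\|w\|<5D\}$. Consequently $c_1$ and $c_2-5-\Omega$, their gradients, and the Lipschitz constants of their gradients are all $O(1/D)$, and hence at most $1/10$.

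The function $\Omega$ is convex and non-negative. Its gradient is $1$-Lipschitz and has norm at most $\sqrt3$. This gives the stated gradient bounds, and $g(0)=5/2$ by substitution.

Since $c_2>4\ge\|\nabla c_2\|_{M^{-1}}^2$, formula (2.2) gives
$$2U_M=\theta\nabla c_1+\nabla c_2,\qquad \|2U_M-\nabla\Omega\|\le1/5,\tag{3.3}$$
where $\theta$ is the weight of the first loss. By convexity, $\langle\nabla\Omega,w\rangle\ge\Omega(w)\ge\|w\|-4D-3$. Together with (3.3), this proves (2.3) with $R=6D$.

(ii) Outside the set
$$Q=\{\|\xi\|\le2D+1,\ |\lambda|\le2D+1,\ |t|\le2\}$$
we have $\|\nabla\Omega\|\ge1$, so (3.3) implies $w\in Q$. The cutoff equals $1$ near $Q$. Put $\mu=at$, and let $e_\lambda$ be the unit vector of the coordinate $\lambda$. On $Q$, the components of (3.3) are
$$2(U_M)_t=(\theta-r)a+\partial_t\Omega,\qquad 2(U_M)_z=(\theta-r)\,t\,\nabla a+W,\tag{3.4}$$
where
$$W=\nabla_z\Omega+\delta(\mu_*-\mu)e_\lambda+\delta^2\mu\nabla\Phi.\tag{3.5}$$

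*The coordinate $t$.* Since $a\ge\delta/(4\sqrt\beta)$, we have $2\varepsilon_0\le a/10$. If $t\le0$, then $\theta=0$ and $2(U_M)_t\le-0.4a$, which is impossible. If $a\le t\le2$, then
$$\|\nabla c_1\|_{M^{-1}}^2\le a^2+t^2\|\nabla a\|^2\le\tfrac98at.$$
In this case $\theta\ge8/9$ and $2(U_M)_t\ge a/4$, which is also impossible.

Thus $0<t<a$, and so $\partial_t\Omega=0$. It follows that $|\theta-r|a\le2\varepsilon_0$ and $\theta\in[0.3,0.7]$. By (3.2) and (3.4), $\|W\|\le3\varepsilon_0$.

There is no clipping in (2.2) for this $\theta$, so $\mu=\theta\|\nabla c_1\|_{M^{-1}}^2$. Since $a^2\le\|\nabla c_1\|^2\le\frac{17}{16}a^2$, we obtain $a^2/(4\beta)\le\mu\le a^2$. In particular,
$$A=0\ \Longrightarrow\ \mu\le\mu_*/2,\qquad A=1\ \Longrightarrow\ \mu\ge2\mu_*.\tag{3.6}$$

*The coordinate $\lambda$.* By (3.5),
$$W_\lambda=\partial_\lambda\Omega+\delta\big(\mu_*-\mu(1-\delta\,\partial_\lambda\Phi)\big).$$
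If $\mu\le\mu_*/2$, then $A\ne1$, so $\lambda>-4$ and $\partial_\lambda\Omega\ge0$. By (3.2), $W_\lambda\ge3\delta\mu_*/8$. If $\mu\ge2\mu_*$, then $A\ne0$, so $\lambda<3$ and $\partial_\lambda\Omega\le0$. In this case $W_\lambda\le-\delta\mu_*/2$.

Both cases contradict $\|W\|\le3\varepsilon_0$, because $\delta\mu_*=D^{-30}/(8\beta)$. Hence $\mu_*/2<\mu<2\mu_*$, and (3.6) gives $0<A<1$.

*The coordinates $\xi$.* We have $W_\xi=\nabla_\xi\Omega+\delta^2\mu\nabla_\xi\Phi$, with $\delta^2\mu\ge D^{-40}/(16\beta)$. If $\|\xi\|\ge2D$, Proposition 3.1(iii) shows that the radial component of $W_\xi$ is at least $\delta^2\mu/2>3\varepsilon_0$. Therefore $\|\xi\|<2D$ and $\nabla_\xi\Omega=0$. We conclude that
$$\|\nabla_\xi\Phi\|\le\frac{3\varepsilon_0}{\delta^2\mu}\le\frac{48}{D^2}<\frac1{CD}.$$
Proposition 3.1(iv) now gives $\|x^1-v^*\|<1$.

(iii) At a critical point, $\theta\nabla c_1+\nabla c_2=0$ for some $\theta\in[0,1]$, where $\theta=1$ if $c_1>0$ and $\theta=0$ if $c_1<0$. As above, the point lies in $Q$, and the right-hand sides in (3.4) vanish with this $\theta$. The first forces $t=0$. The second becomes $\nabla_z\Omega+\delta\mu_*e_\lambda=0$. All critical points therefore lie in
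$$\{\|\xi\|\le2D,\ \lambda=-2D-\delta\mu_*,\ t=0\}.$$
The function $g$ is constant on this set. It is also coercive, so this is exactly its set of minimizers. □

We can now prove the two sides of the threshold.

**Theorem 3.1.** *Suppose that $\beta\ge L$, that all pieces have gradients bounded by $G$, and that $\varepsilon\ge2LG/\beta$. Then the Damped Averaged Prox-Linear Method finds $w$ with $\|U_\beta(w)\|\le\varepsilon$ using at most*
$$m+\frac{16\,m\,\beta\,g(w^0)}{\varepsilon^2}$$
*queries.*

*Proof.* If the method does not stop at $w^k$, then $LG/\beta\le\|U_\beta(w^k)\|/2$. Lemma 3.1 gives
$$V(w^{k+1})\le V(w^k)-\Big(\frac14-\frac18-\frac1{16}\Big)\frac{\|U_\beta(w^k)\|^2}{\beta}\le V(w^k)-\frac{\varepsilon^2}{16\beta}.$$
The claim follows from $V\ge0$ and $V(w^0)\le g(w^0)$. □

**Theorem 3.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $m\ge2$, $p\ge5$, $L,G>0$, $\beta\ge L$ and $0<\varepsilon\le\kappa LG/\beta$. There is a finite family of instances, each consisting of $m$ binary hinge losses on $\mathbb R^p$, such that:*

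*(i) All pieces have $L$-Lipschitz gradients bounded by $G$, and $g(0)\le G^2/L$.*

*(ii) For every $M$ with $LI\preceq M\preceq\beta I$, condition (2.3) holds with $R=G/L$. In particular, $U_M$ has a zero in the ball of that radius.*

*(iii) All critical points are global minimizers, and all instances have the same minimizers.*

*(iv) Suppose that a randomized algorithm makes at most*
$$\left(\frac{LG}{\beta\varepsilon}\right)^{p/600}$$
*queries and outputs a point $w$ and a matrix $M$ with $LI\preceq M\preceq\beta I$. Then, on some instance of the family, $\|U_M(w)\|>\varepsilon$ with probability at least $5/6$.*

*Proof.* Set
$$D=\left(\frac{LG}{\beta\varepsilon}\right)^{1/44},\qquad n=\Big\lfloor\frac{p-3}2\Big\rfloor\ge\frac p6,\qquad \rho=\frac{G}{6DL}.$$
Choose $\kappa$ so that $D\ge\max\{D_0,96^2\}$. For each path, construct (3.1) in dimension $p$ with $\beta'=2\beta/L$ in place of $\beta$, and denote its residual by $U'$. Rescale the pieces to
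$$\tilde c_i(w)=\tfrac12L\rho^2\,c_i(w/\rho).$$
Take $\lfloor m/2\rfloor$ copies of each of the two resulting losses, and add the zero loss if $m$ is odd. By (2.2), this instance has residual
$$U_M(w)=\frac{2\lfloor m/2\rfloor}{m}\cdot\frac{L\rho}{2}\;U'_{2M/L}(w/\rho).$$
Since $I\preceq2M/L\preceq\beta'I$, items (i)–(iii) follow from Proposition 3.2.

Suppose that $\|U_M(w)\|\le\varepsilon$. Since $2\lfloor m/2\rfloor/m\ge2/3$,
$$\|U'_{2M/L}(w/\rho)\|\le\frac{18D\varepsilon}{G}=\frac{36D^{-43}}{\beta'}\le\frac{D^{-42}}{\beta'}.$$
By Proposition 3.2(ii), the point of $\mathcal N$ nearest to the block $x^1$ of $w/\rho$ is $v^*$.

The algorithm makes at most $D^{44p/600}\le D^{n/2}$ queries. By Proposition 3.1(v), we can simulate each with two look-ups. One further look-up then reaches $v^*$ whenever the algorithm succeeds. The total number of look-ups is at most
$$3D^{n/2}\le\tfrac18(D/4)^n\le N/8.$$
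By Lemma 3.3, the success probability averaged over all paths is at most $1/6$. It is therefore at most $1/6$ for some path. □

The dependence on $p$ has the right form. For binary hinge losses satisfying (ii), Lemma 3.2 shows that searching an $\varepsilon/(2\beta)$-net of the ball succeeds with at most $m(1+4\beta G/(L\varepsilon))^p$ queries. For fixed $m$ and $\beta/L$, the complexity below the threshold is therefore $(G/\varepsilon)^{\Theta(p)}$.

Consider now the choice $\beta=mL/\gamma$ of [11], with $m\ge2$. The rate $O(m^2/\varepsilon^2)$ is attainable for $\varepsilon\ge2\gamma G/m$, and no dimension-free rate is attainable for $\varepsilon\le\kappa\gamma G/m$. More generally, a dimension-free guarantee for the residual requires a step size $1/\beta=O(\varepsilon/(LG))$, and a step size of this order suffices. The constant $\kappa$ produced by our proof is very small, and we have not tried to optimize it.

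By Theorem 3.2(iii), the difficulty does not come from minimizing $g$. It comes from averaging separately linearized steps. With exact proximal steps and $\beta\ge2L$, the residual would be the gradient of an average of smooth Moreau envelopes (see [8]). Gradient descent would then make it small at every accuracy.

## 4 The Case of Convex Pieces

The pieces in (3.1) are non-convex. We now ask whether convexity removes the obstruction. In this section we assume no global bound on the gradients.

### 4.1 Binary Hinge Losses

**Theorem 4.1.** *Consider binary hinge losses with convex pieces, and let $\beta\ge L$. If $U_\beta$ has a zero $w^*$, then for every $\varepsilon>0$ a point with $\|U_\beta(w)\|\le\varepsilon$ can be found using*
$$O\big(m+m\beta^2\|w^0-w^*\|^2/\varepsilon^2\big)$$
*queries.*

*Proof.* For a monotone $\ell$-Lipschitz map $U$ with a zero $w^*$, and $0<h<1/\ell$, the extragradient iteration $w^{k+1}=w^k-hU(w^k-hU(w^k))$ satisfies [13]
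$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-h^2(1-h^2\ell^2)\|U(w^k)\|^2.$$
By Lemma 3.2, we may take $U=U_\beta$, $\ell=2\beta$ and $h=1/(4\beta)$. Summing over $k$ proves the claim. □

### 4.2 Multi-class Losses

With more labels, the losses can act as the players of a game, with the multipliers in (2.1) as their mixed strategies.

Consider a polymatrix game with an even number $m$ of players, each having $n$ actions. Under a mixed profile $\pi\in\mathbb R^{mn}$, action $j$ of player $i$ earns $\langle b_{i,j},\pi\rangle$. Assume that $\|b_{i,j}\|\le B$, where $B\ge1$. A profile is a *$\tau$-well-supported equilibrium* if every action played with positive probability earns within $\tau$ of that player's best action.

For $\tau\in(0,1]$ and $\beta\ge3$, put
$$\nu=\frac{\tau}{8mB},\qquad \alpha=\frac\nu B,\qquad K=\frac{8m^2\beta}{\alpha\tau}.$$
For $w=(x,t)\in\mathbb R^{mn}\times\mathbb R$, let $g_{i,0}=0$ and, for $1\le j\le n$, let
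$$g_{i,j}(w)=1+(K+m)^2+\tfrac12\|w\|^2-mx_{i,j}+(-1)^i\,t\,\big(\alpha\langle b_{i,j},x\rangle-K\big).\tag{4.1}$$

**Proposition 4.1.** *The Hessians of the pieces (4.1) lie between $\frac12I$ and $\frac32I$, and $U_\beta$ satisfies (2.3) with $R=m$. If $\|U_\beta(w)\|\le\nu$, then the multipliers in (2.1) at $w$ form a $\tau$-well-supported equilibrium.*

*Proof.* Write $(-1)^i\alpha t\langle b_{i,j},x\rangle=\frac12\langle w,F_{i,j}w\rangle$ with $F_{i,j}$ symmetric. Then $\|F_{i,j}\|\le\nu\le1/16$, which gives the Hessian bounds. Moreover,
$$g_{i,j}(w)\ge1+(K+m)^2+\tfrac14\|w\|^2-(K+m)\|w\|\ge1.$$

We first check that the zero pieces are inactive. Solve (2.1) without $g_{i,0}$, obtaining multipliers $\pi_{i,j}$, and let $c=\sum_j\pi_{i,j}g_{i,j}$. Since $c\ge1$ and $\nabla c$ is $\frac32$-Lipschitz, we have $\|\nabla c\|^2\le3(c-1)$. The maximum in (2.1) thus equals $c(w)-\|\nabla c(w)\|^2/\beta\ge1$. Restoring the zero piece does not change the solution, and that piece receives no weight.

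Let $e_{i,j}$ and $e_t$ denote the coordinate vectors. For any multipliers satisfying (2.1),
$$u_i=-(-1)^iKe_t+u_i',\qquad u_i'=w+\sum_j\pi_{i,j}\big(F_{i,j}w-me_{i,j}\big).$$
The terms containing $K$ cancel in the average because $m$ is even. Hence
$$U_\beta(w)=w-(\pi,0)+\bar Fw,\qquad \|\bar F\|\le\nu,\qquad \|\pi\|\le\sqrt m,$$
where $\bar F$ is a convex combination of the matrices $F_{i,j}$. If $\|w\|\ge m$, then
$$\frac{\langle U_\beta(w),w\rangle}{\|w\|}\ge\frac{15}{16}m-\sqrt m>\nu.$$
This proves (2.3). It also shows that $\|U_\beta(w)\|\le\nu$ implies
$$\|w\|\le m,\qquad \|x-\pi\|\le2m\nu,\qquad \|u_i'\|\le(2+\nu)m.$$

Up to terms independent of $j$, the expression maximized in (2.1) equals $(K\alpha/\beta)\langle b_{i,j},x\rangle+R_{i,j}$, where
$$R_{i,j}=-mx_{i,j}+\tfrac12\langle w,F_{i,j}w\rangle-\tfrac1\beta\langle F_{i,j}w-me_{i,j},u_i'\rangle.$$
The preceding bounds give
$$|R_{i,j}|\le m^2\Big(1+\frac\nu2+\frac{(1+\nu)(2+\nu)}3\Big)\le2m^2.$$
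Therefore, if $\pi_{i,j}>0$, every action $k$ satisfies
$$\langle b_{i,k}-b_{i,j},\pi\rangle\le\frac{4m^2\beta}{K\alpha}+2B\|x-\pi\|\le\frac\tau2+\frac\tau2=\tau.\qquad\square$$

**Theorem 4.2.** *Let $L=3$. Let $\beta$ be a fixed rational number at least $3$, or let $\beta=mL/\gamma$ for a fixed rational $\gamma\in(0,2)$. Finding $w$ with $\|U_\beta(w)\|\le\varepsilon$ is PPAD-hard for instances in which:*

- *every nonzero piece is a strongly convex quadratic;*
- *$U_\beta$ has a zero of norm at most $m$;*
- *$1/\varepsilon$ and all coefficients are bounded by a polynomial in $p$.*

*This holds for $m=2$ with $|Y|$ unrestricted, and for $|Y|=3$ with $m$ unrestricted.*

*Proof.* We use two known results. Chen, Deng and Teng [7] proved that finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. Rubinstein [19] proved the same for a fixed constant accuracy in polymatrix games of degree three with two actions per player and bounded payoffs. A $\tau$-well-supported equilibrium is a $\tau$-approximate equilibrium.

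Apply Proposition 4.1 to the first class with $m=2$, $B=n$ and $\tau=1/n$. Apply it to the second with $n=2$ and constant $B$ and $\tau$, adding a dummy player if needed to make $m$ even. In both cases take $\varepsilon=\nu$. All parameters are rational and polynomially bounded.

Given a rational point $w$, multipliers satisfying (2.1) are obtained by solving the duals of (1.1). These are convex quadratic programs, which can be solved exactly in polynomial time [14]. Thus a point with small residual yields the required equilibrium in polynomial time. □
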